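\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\tilde\lambda}

\title{\bf Almost Sure Invertibility of Seasonal FIEGARCH Processes}
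\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
The autoregressive series that recovers the shocks $g(Z_t)$ of a seasonal FIEGARCH process from its
log-volatility is known to converge in mean square exactly when $-1<d<1/2$. We prove that it converges almost
surely if and only if, in addition, $\E|g(Z_0)|^{1/(1+d)}<\infty$. This is one case of a theorem that gives
necessary and sufficient conditions for convergence in probability, in every $L^r$ and almost surely, at every
polynomial rate, for the series and for all its Ces\`aro means. The theorem covers $d\le-1$, unit moving average
roots and several seasonal periods. We then drop the parametric form of the filter. If the shocks have a moment of
order $r>2$, the Ces\`aro means of order $\kappa\ge0$ converge almost surely for every spectral density in the
Muckenhoupt class of index $3+2\kappa-2/r$, and this index cannot be increased.
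\end{abstract}

\section*{Introduction}

In the FIEGARCH model of \cite{BM1996}, the logarithm of the conditional variance is a fractionally integrated
linear process driven by i.i.d.\ shocks $g(Z_t)$. \cite{LP2013} study the seasonal version, SFIEGARCH, in which
$(1-\B)^{-d}$ is replaced by $(1-\B^s)^{-d}$. Their invertibility theorem (theorem 1.3 of the arXiv version)
assumes that the moving average polynomial has no root in the closed unit disk. It states that the autoregressive
series of the log-volatility converges to the shock in $L^r$, for all $0<r\le2$, if and only if $-1<d<1/2$.

That range was obtained for fractional noise by \cite{B1985}, from a general sufficient condition on the spectral
density, and for ARFIMA processes by \cite{BP2007}. For $0<d<1/2$, \cite{G2007} bounds the mean square error of
the truncated series. \cite{P1988} and \cite{HKW1997} study summability methods for autoregressive series. This
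body of work concerns convergence in mean, which at the level of second moments depends on the spectral density
alone. It does not decide whether the series returns the shock on a given realization. For $d>0$ it does, because
the coefficients are absolutely summable, but for $d\le-1/2$ they are not even square summable.

We answer this question completely for SFIEGARCH processes. Let $R_m^\kappa$ be the error of the $m$-th Ces\`aro
mean of order $\kappa\ge0$ of the series, so that $\kappa=0$ corresponds to the partial sums. In the setting of
Lopes and Prass, with $d\neq0$ and $\rho\ge0$, Theorem \ref{thm:main} shows that
\[
m^\rho R_m^\kappa\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad
\rho<\min\{1+d+\kappa,\,1/2\}\ \text{ and }\ \E|g(Z_0)|^{1/(1+d+\kappa-\rho)}<\infty .
\]
It gives exact conditions for convergence in probability and in every $L^r$ as well. The earlier theorem is the
case $\kappa=\rho=0$, $r\le2$. In particular, inside the range $-1<d<1/2$ the partial sums can be unbounded with
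probability one, whereas Ces\`aro means of high enough order recover the shock almost surely for every $d<1/2$.

Theorem \ref{thm:general} shows that the same balance between memory and moments holds for spectral densities
with no smoothness and with possibly infinitely many zeros and poles. It is an almost sure counterpart of
Bloomfield's criterion, with the best possible Muckenhoupt index. We know of no earlier almost sure result of
either kind, apart from the classical special case described in Remark \ref{rem:classical}.

Several of our tools are borrowed. The contour estimates follow singularity analysis \citep{FS2009}, and the
truncation argument is of the type used for weighted sums by \cite{CL1973}. Theorem \ref{thm:general} uses an
extension, due to \cite{K2014}, of the inequality of \cite{RF1985}, the maximal inequality of \cite{M1976}, and the
approach of \cite{F1957} to Ces\`aro means. Throughout, invertibility has the linear meaning it has in
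\cite{LP2013}. Recovering the volatility from the returns is a different, nonlinear problem
\citep[see][]{S2011,W2013}, which we do not treat.

Section \ref{sec:model} defines the model and estimates the coefficients of the inversion error. Section
\ref{sec:as} contains the exact invertibility conditions, and Section \ref{sec:general} deals with general spectral
densities. Section \ref{sec:concl} concludes. The proofs are collected in Appendix A.

\section{SFIEGARCH Process}\label{sec:model}

We write $\T$ for the unit circle, with normalized Lebesgue measure, $H^\p$ for the Hardy spaces of the unit disk,
$\B$ for the backward shift, and $r'=r/(r-1)$. The letters $c,C$ denote positive constants that may depend on the
model and on fixed exponents, but not on running indices or on the point of $\T$ under consideration. The relation
$x\asymp y$ means $cy\le x\le Cy$.

\begin{defn}[\citealp{LP2013}]
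Let $\{Z_t\}_{t\in\Z}$ be i.i.d.\ with mean zero and variance one, and let
$g(z)=\theta z+\gamma(|z|-\E|Z_0|)$. Let $\alpha,\beta$ be real polynomials of degrees $p,q$ without common roots,
with $\alpha(0)=\beta(0)=1$ and $\beta(z)\ne0$ for $|z|\le1$. Given $\omega\in\R$, $d<1/2$ and an integer $s\ge1$,
the SFIEGARCH$(p,d,q)_s$ process is
\[
X_t=\sigma_tZ_t,\qquad \ln(\sigma_t^2)=\omega+\lambda(\B)g(Z_{t-1}),\qquad
\lambda(z)=\frac{\alpha(z)}{\beta(z)}(1-z^s)^{-d}.
\]
\end{defn}

Put $\eps_t=g(Z_{t-1})$ and $Y_t=\ln(\sigma_t^2)-\omega$, and assume that $g(Z_0)$ is not almost surely zero. From
now on we use only that
\begin{equation}\label{eq:linear}
Y_t=\lambda(\B)\eps_t,\qquad \{\eps_t\}\ \text{i.i.d.},\qquad \E\eps_0=0,\qquad 0<\E\eps_0^2<\infty .
\end{equation}
In this section and the next, $\lambda$ may be any power series with real coefficients of the form
\begin{equation}\label{eq:filter}
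\lambda(z)=h(z)\prod_{i=1}^J(1-z/\zeta_i)^{-d_i},\qquad d_i<1/2,\quad d_i\ne0,\qquad \delta:=\min_i d_i .
\end{equation}
Here $J\ge1$, the points $\zeta_i\in\T$ are distinct, and $h$ is analytic and zero-free on a neighborhood of the
closed disk, with $h(0)=1$. Such a $\lambda$ is an outer function in $H^2$. The class contains Gegenbauer filters and
products of seasonal filters with different periods.

\begin{remark}\label{rem:cases}
Suppose that $\alpha$ has no root in the open disk. The SFIEGARCH filter then has, at $\zeta\in\T$, the exponent
$d\,\I\{\zeta^s=1\}$ minus the multiplicity of $\zeta$ as a root of $\alpha$. So it has the form \eqref{eq:filter},
unless $d=0$ and $\alpha$ has no root on $\T$. In that case the coefficients of $1/\lambda$ decay geometrically and
the autoregressive series converges absolutely a.s. If $d\neq0$ and $\alpha$ has no root on $\T$, then $\delta=d$.

If instead $\alpha(z_0)=0$ with $|z_0|<1$, then $\|\lambda P-1\|_{H^2}^2\ge1-|z_0|^2$ for every polynomial $P$.
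Hence $\eps_t$ is not in the closed linear span of $Y_t,Y_{t-1},\dots$.
\end{remark}

For real $\kappa$, let $A_n^\kappa$ be the coefficient of $z^n$ in $(1-z)^{-\kappa-1}$. One has
$|A_n^\kappa|\le C(n+1)^\kappa$, and $A_n^\kappa\asymp(n+1)^\kappa$ if $\kappa>-1$. The Ces\`aro means of order
$\kappa\ge0$ of a power series $G(z)=\sum_kG_kz^k$ are
\[
S_m^\kappa G(z)=\frac1{A_m^\kappa}\sum_{k=0}^mA_{m-k}^\kappa G_kz^k .
\]
Let $F(z)=1/\lambda(z)=\sum_k\tl_kz^k$, fix $t\in\Z$, and define the inversion error
\begin{equation}\label{eq:R}
R_m^\kappa=\frac1{A_m^\kappa}\sum_{k=0}^mA_{m-k}^\kappa\tl_kY_{t-k}-\eps_t=\sum_{j\ge1}c_{m,j}\eps_{t-j},
\end{equation}
where $\sum_{j\geq1}c_{m,j}z^j=\Delta_m(z):=\lambda(z)S_m^\kappa F(z)-1$. Its size is governed by the number
\[
b:=1+\delta+\kappa .
\]

Lemma \ref{lem:darboux} bounds the autoregressive coefficients from below, and Lemma \ref{lem:kernel} bounds
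$\Delta_m$ on the circle. Proposition \ref{prop:coef} converts the second bound into estimates for $c_{m,j}$.

\begin{lemma}\label{lem:darboux}
There is an infinite set $\mathcal M$ of positive integers, with bounded gaps, such that
$|\tl_m|\ge cm^{-1-\delta}$ for $m\in\mathcal M$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
Let $0<\mu<1$ with $\mu\le b$, and let $0<D<1/2$ with $D\ge\max_id_i$. Put
\[
\Psi_m(x)=m^{-\mu}x^{-D}+(mx)^{-D}\,\I\{mx\le1\}+(mx)^{-\mu}\,\I\{mx>1\}.
\]
Then, for $m\ge2$ and $z\in\T$ with $x:=\min_i|z-\zeta_i|>0$,
\begin{equation}\label{eq:kernel}
|\Delta_m(z)|+m^{-1}\big|\lambda(z)(S_m^\kappa F)'(z)\big|\le C\Psi_m(x).
\end{equation}
\end{lemma}

\begin{prop}\label{prop:coef}
\begin{enumerate}[{\rm i)}]
\item Let $0\le\rho<\min\{b,1/2\}$ and $r=\max\{2,1/(b-\rho)\}$. There is $\eta>0$ such that, for $m\ge2$ and
$j\ge1$,
\[
m^{2\rho}\sum_{k\geq1}c_{m,k}^2\le Cm^{-\eta}\qquad\text{and}\qquad m^\rho|c_{m,j}|\le C\max\{m,j\}^{-1/r}.
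\]
\item If $b\ge1/2$, then $\sum_jc_{m,j}^2\ge c/m$ for $m\ge2$.
\end{enumerate}
\end{prop}

\section{Almost Sure Invertibility}\label{sec:as}

The two bounds in Proposition \ref{prop:coef} i) are the hypotheses of the following strong law. It belongs to a
well-known family \citep[see][]{CL1973}, and we prove the version that we need.

\begin{lemma}\label{lem:slln}
Let $r\ge2$ and $\E|\eps_0|^r<\infty$. Let $a_{m,j}$ be real numbers such that, for some $K,\eta>0$, one has
$\sum_ja_{m,j}^2\le Km^{-\eta}$ and $|a_{m,j}|\le K\max\{m,j\}^{-1/r}$. Then
$\sum_{j\ge1}a_{m,j}\eps_{t-j}\to0$ a.s., as $m\to\infty$.
\end{lemma}

We can now state the main result.

\begin{thm}\label{thm:main}
Assume \eqref{eq:linear} and \eqref{eq:filter}. Let $\kappa\ge0$, $\rho\ge0$ and $b=1+\delta+\kappa$. As
$m\to\infty$, the following hold.
\begin{enumerate}[{\rm i)}]
\item $m^\rho R_m^\kappa\to0$ in probability if and only if $\rho<\min\{b,1/2\}$.
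\item For any $0<r<\infty$, $m^\rho R_m^\kappa\to0$ in $L^r$ if and only if $\rho<\min\{b,1/2\}$ and
$\E|\eps_0|^r<\infty$.
\item $m^\rho R_m^\kappa\to0$ almost surely if and only if $\rho<\min\{b,1/2\}$ and
$\E|\eps_0|^{1/(b-\rho)}<\infty$. If the first of these conditions holds and the second fails, then
$\limsup_m m^\rho|R_m^\kappa|=\infty$ almost surely.
\end{enumerate}
\end{thm}

Corollary \ref{cor:sf} spells out what this gives under the hypothesis on $\alpha$ made by \cite{LP2013}.

\begin{cor}\label{cor:sf}
Let $\{X_t\}_{t\in\Z}$ be an \emph{SFIEGARCH}$(p,d,q)_s$ process with $\alpha(z)\ne0$ for $|z|\le1$.
\begin{enumerate}[{\rm i)}]
\item The identity $g(Z_{t-1})=\sum_{k\ge0}\tl_k\big(\ln(\sigma_{t-k}^2)-\omega\big)$ holds almost surely if and
only if $d>-1$ and $\E|g(Z_0)|^{1/(1+d)}<\infty$. The moment condition is automatic when $d\ge-1/2$.
\item If $d\le-1/2$, the Ces\`aro means of any order $\kappa\ge-1/2-d$ converge almost surely to $g(Z_{t-1})$,
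whatever the law of $Z_0$. If $\kappa\ge-d$, their error is almost surely $o(m^{-\rho})$ for every $\rho<1/2$.
\end{enumerate}
\end{cor}

\begin{example}\label{ex:student}
Let $Z_0$ have a standardized Student law with $\nu>2$ degrees of freedom, and let $(\theta,\gamma)\ne(0,0)$. Then
$\E|g(Z_0)|^r<\infty$ exactly when $r<\nu$. The series in Corollary \ref{cor:sf} therefore converges almost surely
if and only if $d>-1+1/\nu$. For $-1<d\le-1+1/\nu$ it converges in $L^r$ for all $r<\nu$, yet its partial sums are
unbounded with probability one. For Gaussian or generalized error innovations, almost sure convergence holds on all
of $(-1,1/2)$.
\end{example}

\begin{remark}\label{rem:classical}
For $\lambda(z)=1-z$ one has $R_m^0=-\eps_{t-m-1}$, so $-R_m^\kappa$ is the Ces\`aro mean of an i.i.d.\ sequence
and $b=\kappa$. For this filter and $\rho=0$, Theorem \ref{thm:main} iii) reduces to the finite variance case of
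the classical criterion $\E|\eps_0|^{1/\kappa}<\infty$ \citep{CL1973,DD1988}.
\end{remark}

\section{General Spectral Densities}\label{sec:general}

We keep \eqref{eq:linear} and \eqref{eq:R}, but now $\lambda$ is an arbitrary outer function in $H^2$ with real
coefficients. Up to a constant factor, $f=|\lambda|^2$ is the spectral density of $\{Y_t\}$. For $\q>1$, a weight
$w$ on $\T$ belongs to the Muckenhoupt class $\A_\q$ if
\[
\sup_I\Big(\frac1{|I|}\int_Iw\Big)\Big(\frac1{|I|}\int_Iw^{-1/(\q-1)}\Big)^{\q-1}<\infty,
\]
where $I$ ranges over the arcs. It belongs to $\A_1$ if $Mw\le Cw$, where $M$ is the Hardy--Littlewood maximal
operator. We use the following standard facts, for $\q>1$ \citep[see][chapter 7]{D2001}.
\begin{itemize}
\item The classes increase with $\q$. They are open: if $w\in\A_\q$, then $w\in\A_{\q-\eta}$ for some $\eta>0$.
\item If $w\in\A_\q$, then $L^\q(w)\subset L^1$ and $M$ is bounded on $L^\q(w)$.
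\item $w\in\A_\q$ if and only if $w=w_1w_2^{1-\q}$ with $w_1,w_2\in\A_1$ \citep{J1980}.
\item $|1-z^s|^{-2d}\in\A_\q$ if and only if $0<1-2d<\q$.
\end{itemize}
Thus the range $-1<d<1/2$ corresponds to the class $\A_3$.

We also need theorem B(i) of \cite{K2014}. It states that, if $2<v<\infty$, $v'<\p<\infty$ and
$w\in\A_{\p/v'}(\R)$, then
\begin{equation}\label{eq:krol}
\Big\|\Big(\sum_{I}|\Pi_IG|^v\Big)^{1/v}\Big\|_{L^\p(w)}\le C\|G\|_{L^\p(w)},
\end{equation}
uniformly over families of disjoint intervals $I\subset\R$. Here $\Pi_I$ is the projection onto the frequencies in
$I$. Lemma \ref{lem:transfer} moves this inequality to the circle, and Lemma \ref{lem:variation} explains why it is
relevant to almost sure convergence.

\begin{lemma}\label{lem:transfer}
Inequality \eqref{eq:krol} holds for Fourier series on $\T$, for $w\in\A_{\p/v'}$ and disjoint bounded intervals.
\end{lemma}

\begin{lemma}\label{lem:variation}
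Let $2<v<r$ and $\E|\eps_0|^r<\infty$. Let $H_m\in H^2$ have real coefficients, and suppose that
$\sum_i\|H_{m_i}-H_{m_{i-1}}\|_{H^2}^v\le C$ for all increasing sequences $(m_i)$. Then $U_m=H_m(\B)\eps_t$
converges almost surely and in $L^r$, and $\E\sup_m|U_m|^r<\infty$.
\end{lemma}

\begin{thm}\label{thm:general}
Let $r>2$ and $\kappa\ge0$.
\begin{enumerate}[{\rm i)}]
\item Suppose that $f\in\A_{3+2\kappa-2/r}$ or, more generally, that
\begin{equation}\label{eq:major}
f\le w\quad\text{and}\quad w/f\in L^1,\qquad\text{for some }w\in\A_{2+2\kappa-2/r}.
\end{equation}
If $\E|\eps_0|^r<\infty$, then $R_m^\kappa\to0$ almost surely and $\E\sup_m|R_m^\kappa|^r<\infty$.
\item For every $\q>3+2\kappa-2/r$ there is an \emph{SFIEGARCH} process with $f\in\A_\q$ and
$\E|\eps_0|^r<\infty$ for which $\sup_m|R_m^\kappa|=\infty$ almost surely.
\end{enumerate}
\end{thm}

\cite{LP2013} apply Bloomfield's criterion in the following form: the autoregressive series converges in mean
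square if $f=f_1f_2$, with $f_1$ bounded, $1/f_1$ integrable and $f_2\in\A_2$. Corollary \ref{cor:bloom} shows that
the same hypothesis gives almost sure convergence when the shocks have enough moments.

\begin{cor}\label{cor:bloom}
\begin{enumerate}[{\rm i)}]
\item Let $f=f_1f_2$ be as above. There is $r<\infty$, depending only on $f_2$, such that
$\sum_k\tl_kY_{t-k}=\eps_t$ almost surely whenever $\E|\eps_0|^r<\infty$. If $f_2\in\A_1$, any $r>2$ will do.
\item If $f\in\A_\q$ for some $\q<\infty$ and $\E|\eps_0|^r<\infty$ for some $r>2$, then $R_m^\kappa\to0$ almost
surely for every $\kappa\ge\max\{0,\q/2-1\}$.
\end{enumerate}
\end{cor}

\section{Conclusions}\label{sec:concl}

Mean square invertibility of an SFIEGARCH process depends on the filter alone, while almost sure invertibility
depends also on the tails of the shocks. Theorem \ref{thm:main} determines this dependence exactly, boundary cases
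included, for every Ces\`aro order and every polynomial rate. Theorem \ref{thm:general} gives the optimal
Muckenhoupt index for general spectral densities, and shows that SFIEGARCH filters are extremal for this problem.
Theorem \ref{thm:general} requires $r>2$, and we do not know whether it remains true for $r=2$.

\appendix
\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The Marcinkiewicz--Zygmund and Minkowski inequalities give the following bound, which is used repeatedly:
\begin{equation}\label{eq:MZ}
\Big\|\sum_ja_j\eps_{t-j}\Big\|_r\le C_r\|\eps_0\|_r\Big(\sum_ja_j^2\Big)^{1/2},\qquad r\ge2.
\end{equation}
Under \eqref{eq:filter}, fix $R>1$ such that $h$ is analytic and zero-free near $\{|\xi|\le R\}$. Then $F$ extends
analytically to this disk slit along the rays $\{y\zeta_i:y\ge1\}$. On the slit disk,
\begin{equation}\label{eq:F}
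|F(\xi)|\asymp\prod_{i=1}^J|\xi-\zeta_i|^{d_i},\qquad
\Big|\frac{F'(\xi)}{F(\xi)}\Big|\le\frac{C}{\min_i|\xi-\zeta_i|}\asymp\prod_{i=1}^J|\xi-\zeta_i|^{-1}.
\end{equation}

\subsubsection*{Proof of Lemma \ref{lem:darboux}:}
Near $\zeta_i$ we have $F(\xi)=K_i(1-\xi/\zeta_i)^{d_i}(1+O(|\xi-\zeta_i|))$, with $K_i\ne0$. The transfer theorem
for finitely many singularities \citep[theorem VI.5]{FS2009} gives
\[
\tl_k=\frac{k^{-1-\delta}}{\Gamma(-\delta)}\Big(\sum_{i:\,d_i=\delta}K_i\zeta_i^{-k}+o(1)\Big).
\]
Here $1/\Gamma(-\delta)\ne0$, because $\delta$ is not a nonnegative integer. The values of the sum at $J$
consecutive integers, starting from $k$, are the image of the vector $(K_i\zeta_i^{-k})_{i:\,d_i=\delta}$ under a
fixed injective Vandermonde matrix. The norm of that vector is positive and independent of $k$. Hence one of these
$J$ values has modulus at least $c$. \qed

\subsubsection*{Proof of Lemma \ref{lem:kernel}:}
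Put $\zeta_0=z$ and, for $1\le i\le J$, put $x_i=|z-\zeta_i|$ and $y_i=x_i+1/m$. All the $x_i$, except possibly the
smallest, are bounded below by a constant.

\emph{Step 1: a contour.} For $0\le i\le J$ let
$N_i=\{\xi:|\xi|\ge1-1/m,\ |\arg(\xi/\zeta_i)|\le1/m\}$. Let $\Gamma$ be the boundary of the star-shaped domain
$\{|\xi|<R\}\setminus\bigcup_iN_i$. It consists of arcs of the circle $|\xi|=R$ and of the sets
$\Gamma_i=\Gamma\cap\partial N_i$. For $G$ analytic on the slit disk, $z^{-m}A_m^\kappa S_m^\kappa G(z)$ is the
coefficient of $\xi^m$ in $G(\xi)(1-\xi/z)^{-\kappa-1}$. By Cauchy's formula,
\begin{equation}\label{eq:cauchy}
|S_m^\kappa G(z)|\le Cm^{-\kappa}\int_\Gamma|G(\xi)|\,|\xi-z|^{-\kappa-1}|\xi|^{-m}\,|\mathrm d\xi| .
\end{equation}
For $\xi\in\Gamma_i$ put $u=|\xi|-1+2/m\ge1/m$, so that $|\xi-\zeta_i|\le2u$. For every $0\le l\le J$, the point
$\xi$ is not interior to $N_l$. Hence $|\xi-\zeta_l|\ge\max\{c/m,|\xi|-1\}$, and so $|\xi-\zeta_l|\geq cu$. By the
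triangle inequality,
\begin{equation}\label{eq:dist}
|\xi-\zeta_l|\asymp u+|\zeta_i-\zeta_l|,\qquad \xi\in\Gamma_i,\quad 0\le i,l\le J.
\end{equation}
On $\Gamma_i$ we have $|\xi|^{-m}\le Ce^{-cmu}$, and $\Gamma_i$ lies in two radial segments and an arc of length at
most $2/m$. Therefore $\int_{\Gamma_i}(mu)^a|\xi|^{-m}|\mathrm d\xi|\le C_a/m$ for every real $a$. Also
$y_l\le u+x_l\le(mu)y_l$. Consequently, to bound the integral over $\Gamma_i$ of $|\xi|^{-m}$ times a product of
powers of $u$ and of the $u+x_l$, we may replace $u$ by $1/m$ in the product and multiply by $C/m$.

\emph{Step 2: two estimates.} Suppose that $|G(\xi)|\le C\prod_{i=1}^J|\xi-\zeta_i|^{e_i}$. Step 1 gives
\begin{equation}\label{eq:direct}
|S_m^\kappa G(z)|\le C\Big[\prod_{i=1}^Jy_i^{e_i}+\sum_{i=1}^Jm^{-e_i}(my_i)^{-\kappa-1}\Big].
\end{equation}
The product comes from $\Gamma_0$ and the $i$-th summand from $\Gamma_i$. The outer arcs contribute $O(R^{-m})$,
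which is absorbed.

Next take $G=F-F(z)$. We claim that $|G(\xi)|\le C|F(z)|u/x$ on $\Gamma_0$. The disk $|\xi-z|\le x/2$ misses the
slits, and $|F'|\le C|F(z)|/x$ on its part inside $|\xi|\le R$, by \eqref{eq:F}. This proves the claim in that
disk. Outside it, $u\ge x/4$, and \eqref{eq:F} and \eqref{eq:dist} give $|F(\xi)|\le C|F(z)|(1+u/x)^{1/2}$, so the
claim holds again. Thus $\Gamma_0$ contributes at most $C|F(z)|/(mx)$ to \eqref{eq:cauchy}. On the rest of $\Gamma$
we use $|G|\le|F|+|F(z)|$ and $(my_i)^{-\kappa-1}\le1/(mx)$. The result is
\begin{equation}\label{eq:diff}
|S_m^\kappa F(z)-F(z)|\le C\Big[\frac{|F(z)|}{mx}+\sum_{i=1}^Jm^{-d_i}(my_i)^{-\kappa-1}\Big].
\end{equation}

\emph{Step 3: conclusion.} Choose $l$ with $x_l=x$, so that $|\lambda(z)|\asymp x^{-d_l}\le Cx^{-D}$. Separating
the term $i=l$, and using $d_i+\kappa+1\ge b\ge\mu$, we obtain
\begin{equation}\label{eq:sum}
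|\lambda(z)|\sum_{i=1}^Jm^{-d_i}(my_i)^{-\kappa-1}
\le C\big[m^{-b}x^{-D}+(mx)^{-d_l}(1+mx)^{-\kappa-1}\big]\le C\Psi_m(x).
\end{equation}
If $mx>1$, the bound on $\Delta_m$ follows from \eqref{eq:diff} and \eqref{eq:sum}. If $mx\le1$, it follows from
\eqref{eq:direct} with $G=F$ and from \eqref{eq:sum}, because
$1+|\lambda(z)|\prod_iy_i^{d_i}\le C(mx)^{-D}$.

For the derivative, $z(S_m^\kappa F)'(z)$ is the Ces\`aro mean of $G(\xi)=\xi F'(\xi)$. So \eqref{eq:direct} applies
with $e_i=d_i-1$. After multiplication by $|\lambda(z)|/m$, its sum is bounded by \eqref{eq:sum}. Its product is
bounded by $C(x/y_l)^{-d_l}/(my_l)$, which is at most $C(mx)^{-D}$ if $mx\le1$ and at most $C/(mx)$ otherwise. \qed

\subsubsection*{Proof of Proposition \ref{prop:coef}:}
Fix $D\in(0,1/2)$ with $D\ge\max_id_i$, and in part i) take also $D\ge\rho$. Regard $\Psi_m$ as a function on $\T$.
Direct integration gives $\int\Psi_m\le Cm^{-\mu}$, and $\int\Psi_m^2\le Cm^{-2\mu}$ if $\mu<1/2$.

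i) The first bound follows from Parseval's identity and Lemma \ref{lem:kernel}, with
$\rho<\mu<\min\{b,1/2\}$.

For the second bound take $\mu=\min\{b,\rho+1/2\}<1$, so that $\mu-\rho=1/r$. Then
$|c_{m,j}|\le\int|\Delta_m|\le Cm^{-\mu}$, which settles the case $j\le m$.

Let $j>m$ and put $L=m^{-\mu}+m^{-D}\le2m^{-\rho}$. Then $\Psi_m(x)=Lx^{-D}$ for $x\le1/m$, and
$\Psi_m(x)\le Lx^{-D}+1$ for all $x$. In the integral $c_{m,j}=\int\Delta_m(z)z^{-j}$, the set $\{x\le1/j\}$
contributes at most $CLj^{D-1}$. We integrate by parts on the remaining arcs, of which there are at most $J$. The
boundary terms are again at most $CLj^{D-1}$. Moreover
\[
|\Delta_m'|=\Big|\frac{\lambda'}{\lambda}(1+\Delta_m)+\lambda(S_m^\kappa F)'\Big|
\le C\Big[\frac{1+\Psi_m}{x}+m\Psi_m\Big].
\]
Hence $|c_{m,j}|\le Cj^{-1}(\ln j+Lj^D+m^{1-\mu})$. Since $m<j$ and $1-\mu+\rho>0$,
\[
m^\rho|c_{m,j}|\le C\big(j^{\rho-1}\ln j+j^{D-1}+j^{\rho-\mu}\big)\le Cj^{-1/r}.
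\]
The last step uses $\rho<1/2$, $D<1/2$ and $r\ge2$.

ii) Take $\mu=1/2$, so that $\Psi_m(x)\le2(mx)^{-D}$ when $mx\le1$. Let $z_1=\zeta_1e^{\im\varphi}$ and
$z_2=\zeta_1e^{2\im\varphi}$, where $0<\varphi\le\eta/m$ and $\eta$ is a small constant. On the arc from $z_1$ to
$z_2$ we have $|\lambda|\asymp|\lambda(z_1)|$. Thus \eqref{eq:kernel} gives
\[
\Big|1+\Delta_m(z_1)-\frac{\lambda(z_1)}{\lambda(z_2)}\big(1+\Delta_m(z_2)\big)\Big|
=|\lambda(z_1)|\,|S_m^\kappa F(z_1)-S_m^\kappa F(z_2)|\le C\eta^{1-D}.
\]
As $\varphi\to0$, $\lambda(z_1)/\lambda(z_2)\to2^{d_1}\ne1$. So, for $\eta$ small enough,
$|\Delta_m(z_1)|^2+|\Delta_m(z_2)|^2\ge c$ for all $0<\varphi\le\eta/m$. Integration over $\varphi$ gives
$\int|\Delta_m|^2\ge c/m$. \qed

\subsubsection*{Proof of Lemma \ref{lem:slln}:}
Fix $\tau>0$ and let $\eps_{m,j}=\eps_{t-j}\,\I\{|\eps_{t-j}|\le\tau\max\{m,j\}^{1/r}\}$. The numbers
$p_j=\PP(|\eps_0|>\tau j^{1/r})$ are summable. Almost surely, then, only finitely many $j$ satisfy
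$|\eps_{t-j}|>\tau j^{1/r}$. It follows that, for all large $m$, $\eps_{m,j}=\eps_{t-j}$ for every $j$.

Since $\E\eps_0=0$, the Cauchy--Schwarz inequality gives $|\E\eps_{m,j}|^2\le p_j\E\eps_0^2$. Hence
$\sum_j|a_{m,j}\E\eps_{m,j}|\le Cm^{-\eta/2}$.

It remains to treat $V_m=\sum_ja_{m,j}(\eps_{m,j}-\E\eps_{m,j})$. Its terms are independent, centered and bounded by
$L=2K\tau$, and their variances add up to at most $Cm^{-\eta}$. A centered variable $V$ with $|V|\le L$ satisfies
$\E e^{\pm yV}\le\exp\{L^{-2}e^{yL}\E V^2\}$ for $y>0$. With $y=\eta L^{-1}\ln m$, independence and Fatou's lemma
give $\E e^{\pm yV_m}\le C_\tau$. Thus $\PP(|V_m|>2L/\eta)\le2C_\tau m^{-2}$. By the Borel--Cantelli lemma,
$\limsup_m|\sum_ja_{m,j}\eps_{t-j}|\le4K\tau/\eta$ a.s. Let $\tau\to0$ along a sequence. \qed

\subsubsection*{Proof of Theorem \ref{thm:main}:}
Write $R_m=R_m^\kappa$. Sufficiency in i) and ii) follows from Proposition \ref{prop:coef} i) and \eqref{eq:MZ}.
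Sufficiency in iii) follows from the same proposition and Lemma \ref{lem:slln}, with $a_{m,j}=m^\rho c_{m,j}$. We
prove necessity in four steps.

\emph{Step 1: convergence in probability implies convergence in $L^2$.} There are $\tau,c>0$ such that
$|\E e^{\im y\eps_0}|\le e^{-cy^2}$ for $|y|\le\tau$. Let $n_m^2=\sum_jc_{m,j}^2$. If $n_m>0$, then
$|\E\exp\{\im\tau R_m/n_m\}|\le e^{-c\tau^2}<1$. So no subsequence of $R_m/n_m$ tends to zero in probability.
Consequently, if $m^\rho R_m\to0$ in probability, then $m^\rho n_m\to0$.

\emph{Step 2: recovering the terms of the series.} As formal power series,
\[
\sum_mA_m^\kappa(R_m+\eps_t)y^m=(1-y)^{-\kappa-1}\sum_k\tl_kY_{t-k}y^k .
\]
Multiplying by $(1-y)^{\kappa+1}$ gives $\tl_mY_{t-m}=\sum_{k=0}^mA_{m-k}^{-\kappa-2}A_k^\kappa R_k$ for $m\ge1$.
Splitting this sum at $m/2$, we get
\begin{equation}\label{eq:limit}
|\tl_m|\,\|Y_{t-m}\|\le C\Big[m^\kappa\max_{m/2\le k\le m}\|R_k\|+m^{-1}\max_{k\le m}\|R_k\|\Big],
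\end{equation}
where $\|\cdot\|$ is either the absolute value or the $L^2$ norm.

\emph{Step 3: parts i) and ii).} Suppose that $m^\rho R_m\to0$ in probability, and assume first that $\rho\le1/2$.
By Step 1 and \eqref{eq:limit}, $\tl_m=o(m^{\kappa-\rho})$. Lemma \ref{lem:darboux} then forces
$-1-\delta<\kappa-\rho$, that is, $\rho<b$. If $\rho=1/2$, then $b>1/2$, and Step 1 contradicts Proposition
\ref{prop:coef} ii). Convergence with $\rho>1/2$ would imply convergence with $\rho=1/2$, so it is impossible too.
This proves i).

By Lemma \ref{lem:darboux}, $F$ is not a polynomial. Hence for each $m$ some $c_{m,j}$ is nonzero, and $R_m$ is the
sum of $c_{m,j}\eps_{t-j}$ and an independent variable. By Fubini's theorem, $\E|R_m|^r<\infty$ implies
$\E|\eps_0|^r<\infty$. Together with i), this proves ii).

\emph{Step 4: part iii).} By i), it is enough to prove the last assertion. Let $\rho<\min\{b,1/2\}$, put
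$a=b-\rho$, and suppose that $\E|\eps_0|^{1/a}=\infty$. By \eqref{eq:limit} and Lemma \ref{lem:darboux}, the event
$\{\sup_mm^\rho|R_m|<\infty\}$ is contained in the union, over integers $K\geq1$, of the events
\[
\Omega_K=\{|Y_{t-m}|\le Km^a\text{ for all }m\in\mathcal M\}.
\]
Let $Q(y)=\sup_{x\in\R}\PP(|\eps_0-x|\le y)$. The variable $Y_{t-m}-\eps_{t-m}$ and the variables $Y_{t-n}$, $n>m$,
are functions of $\{\eps_{t-n}\}_{n>m}$. Consider any finite part of $\mathcal M$ and integrate out the variables
$\eps_{t-m}$ in increasing order of $m$. This yields
\[
\PP(\Omega_K)\le\prod_{m\in\mathcal M}Q(Km^a).
\]
Now $Q(y)^2\le\PP(|\eps_0-\eps_1|\le2y)$, so $1-Q(y)\ge\frac12\PP(|\eps_0-\eps_1|>2y)$. Since
$\E|\eps_0-\eps_1|^{1/a}=\infty$, the series $\sum_m\PP(|\eps_0-\eps_1|>2Km^a)$ diverges. Its terms decrease and
$\mathcal M$ has bounded gaps, so it also diverges along $\mathcal M$. Hence $\PP(\Omega_K)=0$ for every $K$. \qed

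\subsubsection*{Proof of Corollary \ref{cor:sf}:}
The case $d=0$ is covered by Remark \ref{rem:cases}. Otherwise apply Theorem \ref{thm:main} iii) with $\delta=d$.
Its moment condition holds automatically when $b-\rho\ge1/2$. \qed

\subsubsection*{Proof of Lemma \ref{lem:transfer}:}
The periodic extension of $w$ belongs to $\A_{\p/v'}(\R)$. Choose a Schwartz function $\psi$ with $|\psi|\ge1$ on
$[-\pi,\pi]$ whose Fourier transform, in angular frequency, is supported in $(-1/2,1/2)$. For a trigonometric
polynomial $G$, put $G^\circ(y)=\psi(y)G(e^{\im y})$. Then $\|G^\circ\|_{L^\p(\R,w)}\le C\|G\|_{L^\p(\T,w)}$.

If $I\cap\Z=\{k_1,\dots,k_2\}$, let $I^\circ=[k_1-1/2,k_2+1/2)$. These intervals are disjoint, and
$\Pi_{I^\circ}G^\circ(y)=\psi(y)\,\Pi_IG(e^{\im y})$. Thus \eqref{eq:krol} for $G^\circ$ gives the inequality for
$G$. The general case follows by density for finite families, and then by monotone convergence. \qed

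\subsubsection*{Proof of Lemma \ref{lem:variation}:}
Let $V(m,n)$ be the supremum of $\sum_i\|H_{m_i}-H_{m_{i-1}}\|_{H^2}^v$ over increasing sequences in $[m,n]$. The
function $V$ is bounded, and it is superadditive: $V(m,k)+V(k,n)\le V(m,n)$. By \eqref{eq:MZ},
$\E|U_n-U_m|^r\le CV(m,n)^{r/v}$.

Theorem 1 of \cite{M1976} states that a moment bound of this form, with $V$ superadditive and exponent $r/v>1$,
implies
\[
\E\max_{m\le k\le n}|U_k-U_m|^r\le CV(m,n)^{r/v}.
\]
Since $V(m,\infty)\le V(1,\infty)-V(1,m)\to0$, we obtain $\E\sup_{k\ge m}|U_k-U_m|^r\to0$. All the assertions
follow. \qed

\subsubsection*{Proof of Theorem \ref{thm:general}:}
i) Put $\q=2+2\kappa-2/r=2(\kappa+1/r')>1$. If $f\in\A_{\q+1}$, write $f=w_1w_2^{-\q}$ with $w_1,w_2\in\A_1$. An
$\A_1$ weight on $\T$ is bounded below, so we may assume that $w_2\ge1$. Then $w=w_1w_2^{1-\q}$ satisfies
\eqref{eq:major}. We therefore assume \eqref{eq:major}.

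Write $\|\cdot\|_w$ for the norm of $L^2(w)$. Then $\|F\|_w<\infty$, and $\|\lambda G\|_{H^2}\le\|G\|_w$ for bounded
analytic $G$. For $v\ge2$, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\Big(\sum_i\|G_i\|_w^v\Big)^{1/v}\le\Big\|\Big(\sum_i|G_i|^v\Big)^{1/v}\Big\|_w .
\end{equation}
We also use that an outer function with integrable boundary values lies in $H^1$, so that its Taylor coefficients
are its Fourier coefficients.

\emph{Step 1: the case $\kappa=0$.} By openness, $w\in\A_{2/v'}$ for some $v\in(2,r)$. Since $w\in\A_2$, we have
$F\in H^1$. Lemma \ref{lem:transfer} with $\p=2$, and \eqref{eq:mink}, show that $H_m=\lambda S_m^0F$ satisfies the
hypothesis of Lemma \ref{lem:variation}. The limit is $\eps_t$, because $H_m\to1$ coefficientwise. This settles the
case $\kappa=0$. From now on $\kappa>0$.

\emph{Step 2: Abel means.} Write $G_{[m]}(z)=G(e^{-1/m}z)$, and let $N$ range over $1,2,4,8,\dots$. Fix
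$v\in(2,r)$. We claim that, uniformly over increasing sequences $(m_i)$,
\begin{equation}\label{eq:abel}
\sum_i\|F_{[m_i]}-F_{[m_{i-1}]}\|_w^v\le C\qquad\text{and}\qquad\sum_N\|N^{-1}(F')_{[N]}\|_w^v<\infty .
\end{equation}
Take an integer $n\ge\q$ and an outer function $G$ with $G^n=F$. Then $G\in L^{2n}(w)$ and
$w\in\A_n\subset\A_{2n/v'}\subset\A_{2n}$. Hence $G\in H^1$, and Lemma \ref{lem:transfer} applies to $G$ with
$\p=2n$. Comparing Fourier coefficients, we find
\[
G_{[m_i]}-G_{[m_{i-1}]}=\int_0^\infty\Pi_{(m_{i-1}u,\,m_iu]}G\;e^{-u}\,\mathrm du,\qquad
N^{-1}(zG')_{[N]}=\int_0^1\Pi_{NI_u}G\,\mathrm du,
\]
where $I_u=\{y>0:ye^{-y}>u\}$ is an interval, possibly empty, contained in $(u,1/u)$. For fixed $u$, the intervals
in the first formula are disjoint. Those in the second split into $O(1+\ln(1/u))$ families of disjoint intervals.
By Lemma \ref{lem:transfer} and Minkowski's integral inequality, the functions
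\[
\Big(\sum_i|G_{[m_i]}-G_{[m_{i-1}]}|^v\Big)^{1/v}\qquad\text{and}\qquad
\Big(\sum_N|N^{-1}(G')_{[N]}|^v\Big)^{1/v}
\]
have norm at most $C$ in $L^{2n}(w)$.

The radial maximal function $G^*\le C\,MG$ also lies in $L^{2n}(w)$. Replacing $G$ by $F=G^n$ in the two functions
above multiplies them by at most $n(G^*)^{n-1}$. H\"older's inequality and \eqref{eq:mink} now give
\eqref{eq:abel}.

Apply Lemma \ref{lem:variation} to $H_m=\lambda F_{[m]}$, which tends to $1$ coefficientwise. We obtain
\begin{equation}\label{eq:U}
U_m:=\sum_{k\ge0}e^{-k/m}\tl_kY_{t-k}\to\eps_t\quad\text{a.s.},\qquad\E\sup_m|U_m|^r<\infty .
\end{equation}

\emph{Step 3: a Tauberian condition.} By openness, and because $\kappa>0$, we can choose $\p$ and $a$ with
\[
1/r'\le1/\p<a<\kappa+1/r'\qquad\text{and}\qquad w\in\A_{2/\p}.
\]
Define
\[
T_m^a(z)=\frac1{A_m^a}\sum_{k=0}^mA_{m-k}^{a-1}\,k\tl_kz^k,\qquad \tau_m^a=T_m^a(\B)Y_t,
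\]
and define $\tau_m^{\kappa+1}$ in the same way. For fixed $z\in\T$,
\[
\Phi(\xi):=\sum_mA_m^aT_m^a(z)\xi^m=z\xi F'(z\xi)(1-\xi)^{-a}.
\]
The following norms are unweighted norms in the variable $\xi\in\T$. Since $|\Phi|^\p$ is subharmonic,
$\|\Phi_{[N/2]}\|_\infty\le CN^{1/\p}\|\Phi_{[N]}\|_\p$ and $\|\Phi_{[N/2]}\|_\p\le\|\Phi_{[N]}\|_\p$. As
$\p\le r'<2$, these bounds and the Hausdorff--Young inequality give
\[
N^a\Big(\sum_{N\le m<2N}|T_m^a(z)|^r\Big)^{1/r}\le C\|\Phi_{[N/2]}\|_{r'}\le CN^{1/\p-1/r'}\|\Phi_{[N]}\|_\p .
\]
The kernel $|1-e^{-1/N}e^{\im\varphi}|^{-a\p}$ is even and decreasing in $|\varphi|\le\pi$. Its integral is
$O(N^{a\p-1})$, because $a\p>1$. Therefore $\|\Phi_{[N]}\|_\p^\p\le CN^{a\p-1}M(|(F')_{[N]}|^\p)(z)$, and
\[
\Big(\frac1N\sum_{N\le m<2N}|T_m^a(z)|^r\Big)^{1/r}\le C\Big[M\big(|N^{-1}(F')_{[N]}|^\p\big)(z)\Big]^{1/\p}.
\]
The operator $M$ is bounded on $L^{2/\p}(w)$. Using \eqref{eq:MZ}, then \eqref{eq:mink} with exponent $r$, and then
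\eqref{eq:abel} with $v<r$, we get
\begin{equation}\label{eq:flett}
\E\sum_{m\ge1}\frac{|\tau_m^a|^r}{m}\le C\sum_{m\ge1}\frac{\|T_m^a\|_w^r}{m}
\le C\sum_N\|N^{-1}(F')_{[N]}\|_w^r<\infty .
\end{equation}
Let $\eta=\kappa+1-a>1/r$. Then $A_m^{\kappa+1}\tau_m^{\kappa+1}=\sum_{k=1}^mA_{m-k}^{\eta-1}A_k^a\tau_k^a$. Since
$(\eta-1)r'>-1$, H\"older's inequality yields
\[
|\tau_m^{\kappa+1}|^r\le\frac Cm\sum_{k=1}^m|\tau_k^a|^r .
\]
By \eqref{eq:flett} and Kronecker's lemma,
\begin{equation}\label{eq:tau}
\tau_m^{\kappa+1}\to0\quad\text{a.s.},\qquad\E\sup_m|\tau_m^{\kappa+1}|^r<\infty .
\end{equation}

\emph{Step 4: from Abel means to Ces\`aro means.} A comparison of coefficients gives the classical identities
\[
\tau_m^{\kappa+1}=(\kappa+1)\big(R_m^\kappa-R_m^{\kappa+1}\big)=m\big(R_m^{\kappa+1}-R_{m-1}^{\kappa+1}\big),
\qquad U_m-\eps_t=\sum_{k\ge0}\pi_{m,k}R_k^{\kappa+1},
\]
where $\pi_{m,k}=(1-e^{-1/m})^{\kappa+2}A_k^{\kappa+1}e^{-k/m}$. These weights form a negative binomial
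distribution, with $\pi_{m,k}\le C/m$ and mean at most $(\kappa+2)m$. Hence
\begin{align*}
|U_m-\eps_t-R_m^{\kappa+1}|
&\le\sum_{j=1}^m\frac{|\tau_j^{\kappa+1}|}{j}\sum_{k<j}\pi_{m,k}
+\sum_{j>m}\frac{|\tau_j^{\kappa+1}|}{j}\sum_{k\ge j}\pi_{m,k}\\
&\le\frac Cm\sum_{j=1}^m|\tau_j^{\kappa+1}|+C\sup_{j>m}|\tau_j^{\kappa+1}| .
\end{align*}
By \eqref{eq:U} and \eqref{eq:tau}, both conclusions of i) hold for $R_m^{\kappa+1}$. They therefore hold for
$R_m^\kappa=R_m^{\kappa+1}+\tau_m^{\kappa+1}/(\kappa+1)$.

ii) Given $\q>3+2\kappa-2/r$, choose $d$ with $3+2\kappa-2/r<1-2d<\min\{\q,3+2\kappa\}$, and let
$\lambda(z)=(1-z^s)^{-d}$. Then $d<0$, $f\in\A_\q$ and $0<b<1/r$. Take the innovations of Example
\ref{ex:student} with $\nu=1/b>r$. Then $\E|\eps_0|^r<\infty$ and $\E|\eps_0|^{1/b}=\infty$, so Theorem
\ref{thm:main} iii) with $\rho=0$ gives the assertion. \qed

\subsubsection*{Proof of Corollary \ref{cor:bloom}:}
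For i), take $w=\|f_1\|_\infty f_2$ and $\kappa=0$ in \eqref{eq:major}. By openness, $w\in\A_{2-2/r}$ for $r$ large.
If $f_2\in\A_1$, this holds for every $r>2$. For ii), note that $\q\le2+2\kappa<3+2\kappa-2/r$. \qed

\end{document}
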